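# Minimax drift of the formation center for second-order multi-agent systems with disturbances and sampled sensing: Relay method

Claude

*Autonomous unpublished manuscript*

## Summary

The drift of the formation center is studied for $N$ double integrators that follow a time-varying formation over a known digraph with a spanning tree. The disturbances are bounded by $d$. Each agent reads its own velocity and the relative states of its neighbors, without noise, at instants at least $h$ apart. Firstly, every deterministic protocol is shown to have a worst-case drift rate of at least $\gamma dh/4$, where $\gamma$ depends only on the topology. This covers nonlinear and self-triggered protocols with unlimited messages along the edges. Then, linear periodic protocols with a common clock and no messages are designed that keep the formation error bounded and come arbitrarily close to this rate. Furthermore, $\gamma\ge 1/N$ for strongly connected topologies, with equality exactly when an associated graph is Hamiltonian, as it is for every 2-connected undirected topology. The largest value of $\gamma$ has order $(\log N)^{-3/2}$ over connected undirected topologies and order $(\log N)^{-1}$ over strongly connected digraphs. Finally, an example shows that sampling with a common period can lose a factor of order $N^{1/4}$.

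**Key words:** multi-agent system, time-varying formation, formation center, external disturbance, sampled data, Hamiltonian cycle.

## 1. Introduction

Consensus-based formation control prescribes the shape of a group of agents and leaves its location to the closed loop [1]. The motion of the group as a whole is described by the formation center function, which was computed for time-varying formations in [2]. A formation can keep its shape perfectly while its center moves far from the intended course.

Wang, Xi, He and Liu [3] examined this function in the presence of bounded disturbances. In their protocol each agent feeds its own velocity to an extended state observer (ESO) and subtracts the estimated disturbance. Their expression for the center contains a term driven by the estimation errors. For double integrators and observer bandwidth $\sigma$, a constant disturbance of size $d$ makes this term grow at the rate $2d/\sigma$, whatever the number of agents and the topology (Remark 1). This raises the question of how much of the drift a better compensation can remove. Some limit on sensing is needed for the question to have content, because an exact continuous velocity signal can simply be integrated. This paper uses a limit that makes sense for nonlinear protocols too, namely a minimum time between two readings of the same agent.

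Known limitations of networked control, such as those on coherence [4] and string stability [5], concern the disagreement among agents. The same is true of consensus under nonuniform sampling [6]. The closest results on the common motion come from cooperative localization, where robots serve as landmarks for one another [7]. In a stochastic odometry model, Mourikis and Roumeliotis [8] showed that the maximum expected growth rate of the position uncertainty does not depend on the accuracy or the number of the relative measurements. Staggering the sampling instants is known to help several sensors that track one target [9]. For a single agent, the present problem reduces to the classical optimal quadrature of Lipschitz functions [10]. We know of no earlier determination of the worst-case center drift of a network over all protocols and sampling schedules.

The method of this paper is to pass a position estimate along a timed walk, called a relay. Two agents that observe a common agent can integrate its velocity between their two sampling instants, with an error quadratic in the elapsed time. A shortest-path construction shows that no protocol does better than the best relay. That construction follows the idea of the indistinguishability arguments on event graphs used in clock synchronization [11].

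Compared with the existing results, this paper has three new features. Firstly, it determines the minimax drift rate exactly for every digraph with a spanning tree, whereas [3] describes the center for one protocol. Secondly, the optimal rate is approached without messages, by a protocol made of the same three parts as in [3]: relative-state coupling, feedforward and disturbance compensation. Thirdly, in contrast with [3] and [8], the rate depends strongly on the topology. Relative to a single agent or to synchronous sampling, the drift falls by exactly the factor $N$ on 2-connected undirected graphs. The guaranteed factor has order $(\log N)^{3/2}$ on connected undirected graphs and order $\log N$ on strongly connected digraphs, and both orders are sharp.

Section 2 states the problem. Section 3 proves the lower bound, and Section 4 gives the matching design. Section 5 analyzes the role of the topology. Section 6 works out an example, and Section 7 concludes.

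*Notations:* $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product, and $\mathbf 1$ is the all-ones vector. The square $G^2$ of an undirected graph joins distinct vertices at distance at most two. Paths and cycles do not repeat vertices. A single vertex and a single edge count as cycles of lengths one and two. A graph is Hamiltonian if some cycle contains all its vertices. It is 2-connected if it has at least three vertices and remains connected after the deletion of any one.

## 2. Problem description

Consider $N$ agents with the dynamics

$$
\dot p_i=v_i,\qquad \dot v_i=u_i+\omega_i,\qquad i=1,\dots,N, \tag{1}
$$

where $p_i,v_i,u_i,\omega_i\in\mathbb R^n$ and $x_i=[p_i^T,v_i^T]^T$. This is the model of [3] with zero damping constants. A disturbance is *admissible* if it is measurable and $\|\omega_i(t)\|\le d$ for all $i$ and $t$.

The expected formation is $f_i=[f_{ip}^T,f_{iv}^T]^T$, where $f_{iv}=\dot f_{ip}$ is continuous and piecewise continuously differentiable. With $e_i=p_i-f_{ip}$ and $a_i=u_i-\dot f_{iv}$, one has

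$$
\ddot e_i=a_i+\omega_i,\qquad \xi_i:=x_i-f_i=[e_i^T,\dot e_i^T]^T. \tag{2}
$$

The topology is a digraph $G$ with neighbor sets $N_i$, weights $w_{ij}>0$ for $j\in N_i$, and Laplacian $L$. If $j\in N_i$, there is an edge from $j$ to $i$, and $i$ is said to *observe* $j$. Write $\bar N_i=N_i\cup\{i\}$. A *root* is an agent with a directed path to every agent. It is assumed that $G$ has a spanning tree, that is, the set $R$ of roots is nonempty. Roots observe only roots, and $R$ induces a strongly connected subgraph. The following facts are standard; see [12] and the Perron–Frobenius theorem.

**Lemma 1.** *Zero is a simple eigenvalue of $L$, and the other eigenvalues $\lambda_2,\dots,\lambda_N$ have positive real parts. The vector $\pi$ with $\pi^TL=0$ and $\pi^T\mathbf 1=1$ is positive on $R$ and zero elsewhere.*

As in [3], the formation center is $\kappa=\sum_i\pi_i\xi_i$. Its position part is $c=\sum_i\pi_ie_i$.

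Agent $i$ samples at a set $S_i\subset[0,\infty)$ of instants, any two of which are at least $h$ apart. At $t\in S_i$ it reads $v_i(t)$ and $x_j(t)-x_i(t)$ for $j\in N_i$. Equivalently, it obtains

$$
\dot e_j(t)\quad\text{and}\quad e_j(t)-e_i(t),\qquad j\in\bar N_i. \tag{3}
$$

These are the signals that the protocol of [3] uses for (1).

**Definition 1.** A *protocol* is a deterministic rule that selects locally integrable inputs from past and present readings, and sampling instants from past readings. It may use $G$, $f$, $d$, $h$ and a common clock. The decisions of agent $i$ may depend on its own readings and on those of all agents with a directed path to $i$. The protocol is *communication-free* if each agent uses only its own readings.

A bounded time interval contains finitely many readings, so the closed-loop motion is determined by induction over the sampling instants. For a given initial state, the superscripts $\omega$ and $0$ denote the motions with disturbance $\omega$ and without disturbance.

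**Definition 2.** A protocol *keeps the formation* if there is a finite $\varepsilon$ such that $\limsup_{t\to\infty}\|\xi_i(t)-\kappa(t)\|\le\varepsilon$ for all agents, initial states and admissible disturbances. Its *drift rate* is

$$
V=\sup_{x(0),\,\omega}\ \limsup_{t\to\infty}\frac{\|c^\omega(t)-c^0(t)\|}{t}.
$$

The infimum of $V$ over the protocols that keep the formation is denoted by $V^*(G)$.

When the formation is kept, any other weighted average of the $e_i$ gives the same drift rate.

**Remark 1.** For the protocol of [3] with a common bandwidth $\sigma$, one has $\ddot c=\sum_i\pi_i(\omega_i-z_i)$, where $z_i$ is the ESO estimate. The transfer function from $\omega_i$ to $\omega_i-z_i$ is $s(s+2\sigma)/(s+\sigma)^2$. For a common constant disturbance of norm $d$, the final value theorem gives $\|\dot c^\omega-\dot c^0\|\to 2d/\sigma$.

The *overlap graph* $H$ is the undirected graph on $R$ in which distinct $i,i'$ are adjacent if $\bar N_i\cap\bar N_{i'}\neq\emptyset$. It is connected, and $H=G^2$ when $G$ is undirected. Let $\ell_p$ and $\ell_c$ be the largest numbers of vertices in a path and in a cycle of $H$.

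**Definition 3.** A *relay* is a sequence $W=((i_0,t_0),\dots,(i_m,t_m))$ of roots and times, with $m\ge0$ and $0=t_0\le\dots\le t_m$, such that

1. $i_{k-1}$ and $i_k$ are equal or adjacent in $H$;
2. $t_l-t_k\ge1$ whenever $k<l$ and $i_k=i_l$.

Its duration is $\tau(W)=t_m$, and its cost is $E(W)=\sum_{k=1}^m(t_k-t_{k-1})^2$. The *relay constant* is

$$
\gamma=\inf_W\frac{E(W)+1}{\tau(W)+1}. \tag{4}
$$

The relay with $m=0$ shows that $\gamma\le1$.

Three problems are addressed: (i) bounding the drift rate of every protocol from below; (ii) designing protocols that meet the bound; (iii) determining how the bound depends on the topology. In the proofs and in the design algorithm, time is measured in units of $h$ and length in units of $dh^2$, so that $h=d=1$.

## 3. Drift of formation center functions

This section constructs a disturbance that moves the center and changes no reading of any root.

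**Theorem 1.** *For every protocol, initial state and unit vector $\mathbf b\in\mathbb R^n$, there is an admissible disturbance such that*

$$
\mathbf b^T\big(p_j^\omega(t)-p_j^0(t)\big)\ \ge\ \frac{\gamma dh}{4}\,t-Ndh^2,\qquad j\in R,\ t\ge0. \tag{5}
$$

*In particular, $V\ge\gamma dh/4$.*

*If in the undisturbed motion each root $i$ samples only at instants in $\theta_i+h\mathbb Z$, then $\gamma$ can be replaced by $1/\ell_c$. If moreover all $\theta_i$ are equal, then $\gamma$ can be replaced by $1$.*

**Proof.** Let $\hat\gamma$ be $\gamma$, $1/\ell_c$ or $1$ in the three cases. Take the sampling sets $S_i$, $i\in R$, of the undisturbed motion. In the first case, enlarge each $S_i$ to a maximal subset of $[0,\infty)$ whose points are at least $1$ apart. In the other cases, enlarge it to $(\theta_i+\mathbb Z)\cap[0,\infty)$. Each $S_i$ now meets every interval $(t,t+2)$ with $t\ge0$.

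Form a weighted graph whose nodes are a source $o$ and the *events* $(i,t)$ with $i\in R$ and $t\in S_i$. Join $o$ to each event $(i,t)$ by an edge of length $t^2$. Join distinct events $(i,t)$ and $(i',t')$ by an edge of length $(t-t')^2$ whenever $\bar N_i\cap\bar N_{i'}\ne\emptyset$. Let $\Phi(i,t)$ be the infimum of the lengths of the paths from $o$ to $(i,t)$. Then

$$
0\le\Phi(i,t)\le t^2,\qquad |\Phi(i,t)-\Phi(i',t')|\le(t-t')^2\quad\text{if }\bar N_i\cap\bar N_{i'}\neq\emptyset. \tag{6}
$$

Firstly, it is shown that

$$
\Phi(i,t)\ge\hat\gamma t-\tfrac54N. \tag{7}
$$

Consider a path $o,(i_0,t_0),\dots,(i_m,t_m)$ with $t_m=t$. Its times need not increase.

In the first case, put $s_0=0$ and $s_k=s_{k-1}+|t_k-t_{k-1}|$. If $k<l$ and $i_k=i_l$, then the two events are distinct, so $s_l-s_k\ge|t_l-t_k|\ge1$. Hence the pairs $(i_k,s_k)$ form a relay of duration at least $t-t_0$. By (4), the length of the path is at least
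$$
t_0^2+\gamma(t-t_0)-1\ge\gamma t-\tfrac54 .
$$

In the second case, erase the cycles of the walk $i_0,\dots,i_m$ one at a time as they close. This partitions its steps into cycles of $H$ and one path. A step from $i$ to $i'$ has a time increment congruent to $\theta_{i'}-\theta_i$ modulo $1$. The increments of each cycle therefore sum to an integer $q$, and their squares sum to at least $q^2/\ell_c\ge q/\ell_c$. At most $N$ increments remain, including the initial increment $t_0$. Each such increment $g$ satisfies $g^2\ge g/\ell_c-1/4$. All the increments sum to $t$, which gives (7).

In the third case, every increment $g$ except $t_0$ is an integer, so $g^2\ge g$. Since $t_0^2\ge t_0-1/4$, (7) holds again.

Then, the disturbance is constructed. For $j\in R$, let
$$
\Theta_j=\{0\}\cup\bigcup_{i\in R:\ j\in\bar N_i}S_i .
$$
This set is locally finite and contains $S_j$, so its gaps are at most $2$. Put $\Phi_j(0)=0$, and put $\Phi_j(t)=\Phi(i,t)$ if $t\in S_i$ and $j\in\bar N_i$. By (6), this is well defined, and for consecutive points $s<s'$ of $\Theta_j$ the number
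$$
\beta=\frac{\Phi_j(s')-\Phi_j(s)}{(s'-s)^2}
$$
lies in $[-1,1]$. Define $y_j$ by $y_j(0)=\dot y_j(0)=0$, with $\ddot y_j=\beta$ on the first half of $[s,s']$ and $\ddot y_j=-\beta$ on the second half. On this interval $y_j$ is monotone and changes by $\beta(s'-s)^2/4$. Hence

$$
y_j(t)=\tfrac14\Phi_j(t),\qquad \dot y_j(t)=0,\qquad t\in\Theta_j. \tag{8}
$$

Set $\omega_j=\ddot y_j\mathbf b$ for $j\in R$ and $\omega_j=0$ otherwise. This disturbance is admissible.

Under the inputs of the undisturbed motion, root $j$ follows $e_j^0+y_j\mathbf b$. For $i\in R$, $t\in S_i$ and $j\in\bar N_i$, (8) gives $\dot y_j(t)=0$ and $y_j(t)=y_i(t)$. Thus the readings (3) of all roots are unchanged. The decisions of roots depend only on these readings. By induction over the sampling instants, the protocol selects the same inputs and instants for the roots in both motions. Therefore $p_j^\omega-p_j^0=y_j\mathbf b$.

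Finally, (7), (8) and the monotonicity between consecutive points of $\Theta_j$ give
$$
y_j(t)\ge\tfrac14\big(\hat\gamma(t-2)-\tfrac54N\big)\ge\tfrac14\hat\gamma t-N .
$$
This is (5). Averaging with the weights $\pi_j$ gives the bound on $V$. ∎

## 4. Robust time-varying formation design

This section first gives an algorithm that turns a relay into a communication-free protocol, and then analyzes its formation error and drift. The design rests on the identity

$$
\frac{s'-s}{2}\big(\dot y(s)+\dot y(s')\big)-\big(y(s')-y(s)\big)=\int_s^{s'}\Big(t-\frac{s+s'}2\Big)\ddot y(t)\,dt, \tag{9}
$$

which follows by integration by parts. If $\|\ddot y\|\le1$, the right-hand side has norm at most $(s'-s)^2/4$.

Along a relay, (9) estimates the displacement of the center by a sum of terms, each known to one agent. No agent needs the whole sum. If agent $i$ subtracts its own terms divided by $\pi_i$, the center receives the total correction.

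*Relay-Based Formation Design Algorithm*

**Step 1.** Choose a relay $W$ with duration $\tau$ and cost $E$, and put $T=\tau+3$. Let $s_l=t_l+2$ for $0\le l\le m$. Extend the sequence by $(i_{-1},s_{-1})=(i_0,1)$ and $(i_{m+1},s_{m+1})=(i_m,T)$. For $0\le l\le m+1$, put $g_l=s_l-s_{l-1}$ and choose $j_l\in\bar N_{i_{l-1}}\cap\bar N_{i_l}$.

Choose $k_u>0$ such that $|1-k_u\lambda_i|<1$ for $i\ge2$. Choose numbers $\mu_i$, $i\in R$, such that

$$
\sum_{i\in R}\mu_i\sum_{j\in N_i}w_{ij}(y_i-y_j)=\sum_{i\in R}\pi_iy_i-y_{i_m}\qquad\text{for all }y. \tag{10}
$$

The gain exists by Lemma 1. The $\mu_i$ exist because the right-hand side of (10) vanishes on the constant vectors, which form the kernel of the Laplacian on $R$.

**Step 2.** Divide time into frames $[kT,(k+1)T]$, and use the local time $s=t-kT$ within a frame. All agents sample at $s=0$, $1$ and $T$. Agent $i_l$ also samples at $s_l$ for $0\le l\le m$. By Definition 3, the instants of each agent are at least $1$ apart.

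**Step 3.** For $1\le s\le T$, write $\delta_j(s)=e_j(s)-e_j(1)-(s-1)\dot e_j(1)$. From its readings at $1$ and $s$, agent $i$ can compute $\dot\delta_j(s)$ and $\delta_j(s)-\delta_i(s)$ for $j\in\bar N_i$. For $0\le l\le m+1$, agents $i_{l-1}$ and $i_l$ compute, respectively,

$$
\begin{aligned}
r_l^-&=\delta_{j_l}(s_{l-1})-\delta_{i_{l-1}}(s_{l-1})+\tfrac12g_l\,\dot\delta_{j_l}(s_{l-1}),\\
r_l^+&=\delta_{i_l}(s_l)-\delta_{j_l}(s_l)+\tfrac12g_l\,\dot\delta_{j_l}(s_l).
\end{aligned}
$$

At the end of frame $k$, each root forms the compensation $z_i(k)=[z_{ip}^T,z_{iv}^T]^T$, where

$$
\begin{aligned}
z_{iv}&=\dot e_i(T)-\dot e_i(0)-\int_0^1a_i\,ds,\\
z_{ip}&=\Big(T-\frac12\Big)\Big(\dot e_i(1)-\dot e_i(0)-\int_0^1a_i\,ds\Big)\\
&\quad+\frac1{\pi_i}\Big(\mu_i\sum_{j\in N_i}w_{ij}\big(\delta_i(T)-\delta_j(T)\big)+\sum_{l:\,i_{l-1}=i}r_l^-+\sum_{l:\,i_l=i}r_l^+\Big).
\end{aligned} \tag{11}
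$$

Put $z_i(k)=0$ for $i\notin R$, and $z_i(-1)=0$ for all $i$.

**Step 4.** Let $A=\begin{bmatrix}1&T\\0&1\end{bmatrix}\otimes I_n$. In frame $k$, apply $u_i=\dot f_{iv}+a_i$. Here $a_i=0$ on $[1,T)$, and on $[0,1)$ it is the unique affine function of $s$ with

$$
\int_0^1\begin{bmatrix}(T-s)a_i(s)\\ a_i(s)\end{bmatrix}ds
=A\Big(k_u\sum_{j\in N_i}w_{ij}\big(\xi_j(kT)-\xi_i(kT)\big)-z_i(k-1)\Big). \tag{12}
$$

The resulting protocol is linear, periodic and communication-free, and it does not use the value of $d$.

**Theorem 2.** *There is a constant $C$, depending only on $G$ and the choices in Step 1, such that the protocol of the algorithm satisfies, for all initial states and admissible disturbances,*

$$
\limsup_{t\to\infty}\|e_i-c\|\le Cdh^2,\qquad \limsup_{t\to\infty}\|\dot e_i-\dot c\|\le Cdh,\qquad \limsup_{t\to\infty}\|a_i\|\le Cd. \tag{13}
$$

*Moreover, $c^0(t)=c(0)+t\dot c(0)$ and*

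$$
\|c^\omega(t)-c^0(t)\|\le\frac{dh}{4}\,\frac{E+3}{\tau+3}\,t+Cdh^2. \tag{14}
$$

*Consequently, for every digraph with a spanning tree,*

$$
V^*(G)=\frac{\gamma dh}{4}, \tag{15}
$$

*and the infimum over linear communication-free protocols has the same value.*

**Proof.** Firstly, consider the compensation. The effect of the disturbance over frame $k$ is $D_i(k)=[D_{ip}^T,D_{iv}^T]^T$, where
$$
D_{ip}=\int_0^T(T-s)\,\omega_i\,ds,\qquad D_{iv}=\int_0^T\omega_i\,ds .
$$
Since $a_j=0$ on $[1,T)$, one has $\ddot\delta_j=\omega_j$ and $\delta_j(1)=\dot\delta_j(1)=0$. The first line of (11) equals $D_{iv}$, and the factor multiplying $T-\frac12$ equals $\int_0^1\omega_i\,ds$. Thus $z_i(k)$ is a fixed linear function of the disturbances in frame $k$. It is uniformly bounded and does not depend on the state.

Applying (9) to $\delta_{j_l}$ gives
$$
r_l^-+r_l^+=\delta_{i_l}(s_l)-\delta_{i_{l-1}}(s_{l-1})+\eta_l,\qquad\|\eta_l\|\le g_l^2/4 .
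$$
The sum over $l$ is $\delta_{i_m}(T)+\sum_l\eta_l$, and $\sum_lg_l^2=E+2$. With (10), it follows that
$$
\sum_i\pi_iz_{ip}=\sum_i\pi_i\Big(\delta_i(T)+\big(T-\tfrac12\big)\int_0^1\omega_i\,ds\Big)+\sum_l\eta_l .
$$
The expression in the large parentheses equals $D_{ip}+\int_0^1(s-\frac12)\omega_i\,ds$, and the last integral has norm at most $1/4$. Writing $\bar D=\sum_i\pi_iD_i$ and $\bar z=\sum_i\pi_iz_i$, one obtains

$$
\bar D(k)-\bar z(k)=\begin{bmatrix}\rho(k)\\0\end{bmatrix},\qquad\|\rho(k)\|\le\frac{E+3}{4}. \tag{16}
$$

Then, consider the closed loop. By (2) and (12), the stacked state satisfies

$$
\xi((k+1)T)=\big((I_N-k_uL)\otimes A\big)\xi(kT)+D(k)-(I_N\otimes A)z(k-1). \tag{17}
$$

On the invariant subspace $\sum_i\pi_i\xi_i=0$, the system matrix has only the eigenvalues $1-k_u\lambda_i$ with $i\ge2$. These lie inside the unit disk, and the forcing terms are bounded. Hence $\xi_i(kT)-\kappa(kT)$ has an ultimate bound independent of the initial state. By (12), so does $a_i$. Integrating (2) over one frame yields (13).

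For the center, let $\chi(k)=\kappa(kT)-\bar z(k-1)$. Averaging (17) with the weights $\pi_i$ gives
$$
\chi(k+1)=A\chi(k)+\bar D(k)-\bar z(k).
$$
The vectors in (16) are fixed by $A$, so

$$
\kappa(kT)=A^k\kappa(0)+\bar z(k-1)+\sum_{l=0}^{k-1}\begin{bmatrix}\rho(l)\\0\end{bmatrix}. \tag{18}
$$

By (12), the mean input $\sum_i\pi_ia_i$ in frame $k$ is a fixed linear function of $\bar z(k-1)$. It is therefore bounded, and it vanishes when $\omega=0$. Together with (16) and (18), this proves the formula for $c^0$ and (14).

Finally, take $q$ copies of $W$, traversed alternately forward and backward. Join successive copies by a step of duration $1$ at their common end vertex. The result is a relay $W_q$ with $E(W_q)+1=q(E+1)$ and $\tau(W_q)+1=q(\tau+1)$. Applying (14) to $W_q$ and letting $q\to\infty$ gives $V^*\le\frac14(E+1)/(\tau+1)$. The infimum over $W$ and Theorem 1 give (15). ∎

The constant $C$ is independent of $h$, so the formation error tends to zero with $h$. It may, however, grow with $N$ and with the length of the relay. When $H$ is Hamiltonian and messages are allowed, this growth can be avoided.

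**Theorem 3.** *Let $G$ be strongly connected and $H$ be Hamiltonian. There is a protocol with messages, in which each agent samples with period $h$, such that for all $t\ge2h$ and all $i,j$,*

$$
\|c^\omega(t)-c^0(t)\|\le\frac{dh}{4N}\,t+2dh^2,
$$
$$
\|e_i-e_j\|\le4dh^2,\qquad\|\dot e_i-\dot e_j\|\le7dh,\qquad\|a_i\|\le9d .
$$

**Proof.** Let $i_0,i_1,\dots$ run periodically around a Hamiltonian cycle, and let $i_k$ sample at $t_k=k/N$. Agent $i_0$ passes $\dot e_{i_0}(0)$ around the cycle. Subtract $e_{i_0}(0)+t\dot e_{i_0}(0)$ from every $e_i$. The readings (3) remain available in the new variables.

Put $\hat e_0=0$. For $k\ge1$, choose $j\in\bar N_{i_{k-1}}\cap\bar N_{i_k}$. Using messages from $i_{k-1}$ and $j$, agent $i_k$ computes
$$
\begin{aligned}
\hat e_k={}&\hat e_{k-1}+(e_j-e_{i_{k-1}})(t_{k-1})+(e_{i_k}-e_j)(t_k)\\
&+\frac{\dot e_j(t_{k-1})+\dot e_j(t_k)}{2N}-\int_{t_{k-1}}^{t_k}\Big(t-\frac{t_{k-1}+t_k}2\Big)a_j\,dt .
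\end{aligned}
$$
By (9), the errors $\epsilon_k=\hat e_k-e_{i_k}(t_k)$ satisfy $\epsilon_0=0$ and $\|\epsilon_k-\epsilon_{k-1}\|\le1/(4N^2)$.

Each agent uses $a_i=0$ before its first sample. For $0\le s<1$, agent $i_k$ applies $a_{i_k}(t_k+s)=\ddot q_k(s)$, where
$$
q_k(s)=(1-s)^2(1+2s)\,\hat e_k+s(1-s)^2\,\dot e_{i_k}(t_k).
$$
Then

$$
e_{i_k}(t_k+s)+\epsilon_k=q_k(s)+\int_0^s(s-r)\,\omega_{i_k}(t_k+r)\,dr. \tag{19}
$$

Since $q_k(1)=\dot q_k(1)=0$, evaluating (19) and its derivative at $s=1$ shows that, for $k\ge N$,
$$
\|\hat e_k\|\le\frac12+\frac1{4N}\le\frac34,\qquad\|\dot e_{i_k}(t_k)\|\le1 .
$$
For these $k$, one has $\|q_k\|\le1$, $\|\dot q_k\|\le17/8$ and $\|\ddot q_k\|\le17/2$ on $[0,1]$. Hence $\|e_{i_k}+\epsilon_k\|\le3/2$ and $\|\dot e_{i_k}\|\le25/8$ on $[t_k,t_k+1]$.

At a time $t\ge2$, the latest samples of the agents have $N$ consecutive indices, all at least $N$. Their errors $\epsilon_k$ differ by at most $1/4$ and have norm at most $t/(4N)$. When $\omega=0$, all $e_i$ vanish for $t\ge2$. The stated bounds follow. ∎

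## 5. Impacts of the interaction topology

By (15), it remains to evaluate $\gamma$. Only the roots enter its definition, so this section assumes that $G$ is strongly connected.

**Lemma 2.** *(a) One has*
$$
\frac1{\sqrt{\ell_p\ell_c}}\le\gamma\le\frac1{\ell_c}.
$$
*(b) Suppose that $H$ contains two disjoint cycles, each with at least $k$ vertices, joined by a path whose interior avoids them. If this subgraph has $b$ vertices, then $\gamma\le3/\sqrt{bk}$.*

**Proof.** (a) For the upper bound, go repeatedly around a longest cycle with steps of duration $1/\ell_c$.

For the lower bound, take a relay and append a step of duration $1$ at its last vertex. The new relay has cost $E+1$ and duration $\tau+1$. Cut it at the first repetition of a vertex, start a new piece there, and continue in the same way. Because of the appended step, the last piece also ends with a repetition.

Consider a piece with duration $\tau'$ and cost $E'$. It has at most $\ell_p$ steps, so $E'\ge\tau'^2/\ell_p$ by the Cauchy–Schwarz inequality. It ends with a cycle of at most $\ell_c$ steps and duration at least $1$, so $E'\ge1/\ell_c$. The geometric mean of these bounds gives $E'\ge\tau'/\sqrt{\ell_p\ell_c}$. Summing over the pieces proves the claim.

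(b) Repeat the following tour: around the first cycle, along the path, around the second cycle, and back along the path. The tour has $M\ge b$ steps. Let $g=1/\sqrt{bk}$. Give duration $g$ to each step on the path, and duration $\max\{g,1/k'\}$ to each step on a cycle with $k'$ vertices. Between two visits to any vertex, the walk goes completely around one of the cycles, which takes time at least $1$. So the repeated tour is a relay. One tour has cost at most $Mg^2+2/k$ and duration at least $Mg$. Hence $\gamma\le g+2/(kbg)=3g$. ∎

**Theorem 4.** *For a strongly connected topology, $V^*(G)\ge dh/(4N)$, with equality if and only if $H$ is Hamiltonian. In particular, equality holds for every 2-connected undirected topology.*

**Proof.** By Lemma 2(a), $\gamma=1/N$ if $\ell_c=N$, and $\gamma\ge1/\sqrt{N(N-1)}$ otherwise. Fleischner's theorem [13] states that the square of every 2-connected graph is Hamiltonian. ∎

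**Remark 2.** It is NP-complete to decide whether the square of a graph is Hamiltonian [14]. Hence it is NP-complete to decide whether a connected undirected topology has $V^*=dh/(4N)$.

Next, consider the least favorable topologies. The longest cycle guaranteed in the square of a connected graph has only logarithmic length [15], so cycles alone give $\gamma=O(1/\log N)$. Relays that move back and forth do better. The matching example uses the next lemma, whose first part is the usual obstruction to Hamiltonian squares of trees [16].

**Lemma 3.** *Let $G$ be an undirected tree with maximum degree at most three and diameter $\Delta\ge1$. Then $H=G^2$ satisfies $\ell_c\le2\Delta$ and $\ell_p\le(\Delta+3)\ell_c$.*

**Proof.** For a tree edge $ij$, let $X(i,j)$ consist of the vertices other than $j$ on the $j$-side of that edge. In $G^2$, this set has no outside neighbors other than $i$ and $j$.

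Take a cycle of $G^2$ with at least three vertices, and let $\mathcal T$ be the smallest subtree containing them. Every leaf of $\mathcal T$ is on the cycle. Suppose that a vertex $i$ of $\mathcal T$ has three non-leaf neighbors $j_1,j_2,j_3$ in $\mathcal T$. Then the cycle meets each $X(i,j_r)$. A maximal arc of the cycle inside $X(i,j_r)$ has two distinct outside neighbors on the cycle, which must be $i$ and $j_r$. So $i$ has three neighbors on the cycle, which is impossible.

Therefore the non-leaf vertices of $\mathcal T$ form a path, with at most $\Delta-1$ vertices. By the degree bound, $\mathcal T$ has at most $\Delta+1$ leaves. Hence $\ell_c\le2\Delta$.

Now take a path $P$ of $G^2$, and let $Q$ be the vertex set of the tree path between its ends. Then $|Q|\le\Delta+1$, and at most $|Q|+2$ tree edges $ij$ have $i\in Q$ and $j\notin Q$. For such an edge, $X(i,j)$ contains no end of $P$. If $P$ meets $X(i,j)$, it therefore does so in a single segment between $i$ and $j$. The edge $ij$ closes this segment into a cycle, so $P$ has at most $\ell_c-2$ vertices in $X(i,j)$. Thus
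$$
|P|\le|Q|+(|Q|+2)(\ell_c-1)\le(\Delta+3)\ell_c .\qquad∎
$$

**Theorem 5.** *For $N\ge2$, the largest relay constant among connected undirected topologies with $N$ agents satisfies*

$$
\frac{1}{9(\log_2N)^{3/2}}\ \le\ \max_G\gamma\ \le\ \Big(\frac7{\ln N}\Big)^{3/2}.
$$

**Proof.** For the lower bound, take the binary tree on $\{1,\dots,N\}$ in which $i\ge2$ has parent $\lfloor i/2\rfloor$. Its diameter is at most $2k$, where $k=\lfloor\log_2N\rfloor$. Lemma 3 gives $\ell_c\le4k$ and $\ell_p\le20k^2$. By Lemma 2(a), $\gamma\ge1/(9k^{3/2})$.

For the upper bound, fix a rooted spanning tree $\mathcal T$ of $G$ and put $\Gamma=1/\gamma\ge1$. The aim is to bound $N$ in terms of $\Gamma$.

Firstly, a family of cycles is built. Define sets $K(i)$ from the leaves upward. For a leaf, let $K(i)=\{i\}$. Otherwise, choose a *main child* $i^*$ of $i$ for which $|K(i^*)|$ is largest, and let $K(i)$ consist of $i$, its children and $K(i^*)$. Put $\nu(i)=|K(i)|-1$. If $i$ has $n_i\ge1$ children, then

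$$
\nu(i)=n_i+\nu(i^*). \tag{20}
$$

List $K(i)$ recursively: first $i$, then the list of $K(i^*)$ in reverse order, and then the other children of $i$ in any order. By induction, this list is a path of $\mathcal T^2$ that starts at $i$ and, unless $i$ is a leaf, ends at a child of $i$. Hence $K(i)$ is the vertex set of a cycle. The same statements hold for $K(i)\setminus\{j\}$ if $j$ is a child other than $i^*$.

By Lemma 2(a), $|K(i)|\le\Gamma$. By (20) and the choice of $i^*$, $\nu$ decreases strictly from a parent to each child. So each root-to-leaf path has at most $\Gamma$ vertices. If $\Lambda$ is the number of leaves, then

$$
N\le\Gamma\Lambda. \tag{21}
$$

Secondly, these cycles are linked. Fix a leaf. Let $(i_1,j_1),\dots,(i_m,j_m)$ be, in order, the steps of its root-to-leaf path that go to a child other than the main one. Put $\nu_r=\nu(i_r)$, so that $\nu_1>\dots>\nu_m>0$. The cycle $C_r$ on $K(i_r)\setminus\{j_r\}$ has $\nu_r$ vertices and avoids the subtree of $j_r$. Its list ends at a sibling of $j_r$.

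One can therefore follow the list of $C_1$, step to $j_1$, descend in $\mathcal T$ to $i_2$, follow the list of $C_2$, and so on up to $C_r$. This is a path of $H$ whose first $\nu_1$ vertices and last $\nu_r$ vertices form cycles. Lemma 2(b) gives

$$
\nu_r(\nu_1+\dots+\nu_r)\le9\Gamma^2 \tag{22}
$$

for $r\ge2$. For $r=1$, (22) follows from $\nu_1\le\Gamma$.

By (22), the terms $\nu_r$ exceeding $2\Gamma^{2/3}$ have sum at most $\frac92\Gamma^{4/3}$. The other terms are distinct positive integers not exceeding $2\Gamma^{2/3}$, so their sum is at most $4\Gamma^{4/3}$. Thus

$$
\nu_1+\dots+\nu_m\le B:=9\Gamma^{4/3}. \tag{23}
$$

Thirdly, the leaves are counted. By (20), the $n_i-1$ children of $i$ other than $i^*$ can be labeled with the distinct integers strictly between $\nu(i^*)$ and $\nu(i)$. Assign to each leaf the set of the labels of $j_1,\dots,j_m$. These labels are positive and strictly decreasing, and their sum is at most $B$.

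This set determines the leaf. Indeed, the intervals $(\nu(i^*),\nu(i))$ along a chain of main children are disjoint. So the largest label identifies $i_1$ and $j_1$, the next one identifies $i_2$ and $j_2$, and so on. After the last label, the path follows main children to the leaf. Counting sets of positive integers with sum at most $B$ gives, for every $\theta>0$,
$$
\Lambda\le e^{\theta B}\prod_{k\ge1}\big(1+e^{-\theta k}\big)\le e^{\theta B+1/\theta}.
$$
With $\theta=B^{-1/2}$, this and (21) yield
$$
\ln N\le\ln\Gamma+6\Gamma^{2/3}\le7\Gamma^{2/3},
$$
which is the upper bound. ∎

For directed topologies, the following theorem of Briański et al. is used.

**Lemma 4** ([17, Theorem 2]). *Let a 2-connected graph have a longest cycle of length $\ell_c$. There is a rooted tree on its vertex set, with at most $\ell_c$ levels, such that each edge of the graph joins a vertex to one of its ancestors.*

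**Theorem 6.** *For $N\ge2$, the largest relay constant among strongly connected digraphs with $N$ agents satisfies*

$$
\frac1{11\log_2N}\ \le\ \max_G\gamma\ \le\ \frac1{1+\log_2N}.
$$

**Proof.** The upper bound for $N=2$ follows from Theorem 4, so let $N\ge3$. Two facts are used. By strong connectivity, every nonempty proper set of agents has a member that observes an agent outside the set. By the definition of $H$, an agent and all its observers are pairwise adjacent.

For any $j$, each component of $H-j$ must then contain an observer of $j$, and these observers are adjacent. So $H$ is 2-connected. Take the tree of Lemma 4, and let $U_r$ be the set of vertices in its first $r$ levels.

For a vertex $i$ in level $r+1$, some member of the subtree of $i$ observes an agent $j(i)$ outside that subtree. These two agents are adjacent in $H$, so $j(i)$ is a proper ancestor of $i$ and lies in $U_r$. The map $i\mapsto j(i)$ is injective on level $r+1$, since otherwise two adjacent observers would lie in disjoint subtrees. Hence $|U_{r+1}|\le2|U_r|$, and $N\le2^{\ell_c-1}$. Lemma 2(a) gives the upper bound.

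For the lower bound, take the binary tree in the proof of Theorem 5, with depth $k=\lfloor\log_2N\rfloor$. Let each agent $i\ge2$ observe only its parent, and let agent $1$ observe all the others. This digraph is strongly connected.

The graph $H-1$ is contained in the graph obtained from the tree by joining siblings. Each block of the latter graph consists of a parent and its children. A path in it passes through the same blocks as the tree path between its ends, hence through at most $2k$ blocks. It uses at most two edges of each block, so it has at most $4k+1$ vertices. Deleting agent $1$ splits a path of $H$ into at most two such paths. Thus $\ell_p\le8k+3\le11k$, and Lemma 2(a) gives $\gamma\ge1/\ell_p\ge1/(11k)$. ∎

## 6. Illustrative example

Consider $N=m^2$ agents in $m$ columns of $m$ agents each, with $m\ge2$. Three topologies are compared. All values below follow from the theorems, and no simulation is involved.

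In the *grid*, adjacent agents in the same row or column observe each other. This graph is 2-connected, so $\gamma=1/N$.

In the *comb*, the links within the columns are kept, but the columns are linked only through their first agents. This tree has maximum degree at most three and diameter $3(m-1)$. Lemma 3 gives $\ell_c\le6m$, and $\ell_p\le m^2$. Hence $\gamma\ge N^{-3/4}/\sqrt6$. Conversely, the order $1,3,5,\dots,6,4,2$ lists a column as a cycle of $H$, and it ends at distance two from the first agent of the next column. Concatenating these lists gives the subgraph of Lemma 2(b) with $b=m^2$ and $k=m$. So $\gamma\le3N^{-3/4}$.

In the *leader–follower comb*, the edges are directed away from one corner agent. There is a single root, so $\gamma=1$.

| Topology | Sampling | Minimax drift rate in units of $dh/4$ |
|---|---|---|
| Any of the three | Synchronous, period $h$ | at least $1$ |
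| Leader–follower comb | Unrestricted | $1$ |
| Comb | Period $h$, arbitrary phases | at least $N^{-1/2}/6$ |
| Comb | Unrestricted | between $N^{-3/4}/\sqrt6$ and $3N^{-3/4}$ |
| Grid | Unrestricted | $N^{-1}$ |

Here "unrestricted" still requires the minimum spacing $h$. For a single agent, sampling with period $h$ is optimal. On the comb, it loses a factor of order at least $N^{1/4}$, however the phases are chosen.

For a numerical instance, take the $10\times10$ grid with $d=1\,\mathrm{m/s^2}$ and $h=0.1\,\mathrm s$. Every synchronous protocol has a drift rate of at least $90$ meters per hour. The protocol of Theorem 3 uses the same sensors at the same rate. Its drift rate is $0.9$ meters per hour, which is optimal, and all its relative position errors are at most $4$ centimeters after $0.2$ seconds.

## 7. Conclusions

For double integrators with bounded disturbances and exact sampled measurements, the minimax drift rate of the formation center was shown to be $\gamma dh/4$. The lower bound holds for all deterministic protocols whose information travels along the edges, and linear communication-free protocols approach it. For strongly connected topologies, the full gain $N$ over synchronous sampling is available exactly when the overlap graph is Hamiltonian. The gain that every topology guarantees has order $(\log N)^{3/2}$ in the connected undirected case and order $\log N$ in the strongly connected case. Measurement noise, randomized sampling and nonzero damping constants were not treated. It also remains open whether the size-independent formation errors of Theorem 3 can be combined with the optimal drift rate without messages.
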